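# Proximal point methods with nonvanishing regularization parameters in duals of separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inexact proximal point methods, with summable errors, in duals of separable Banach spaces. The operators are maximal monotone of class (NI), have zeroes, and are weak* demiclosed at zero. The convergence theorem of Iusem and Resmerita requires the regularization parameters $\lambda_k$ to tend to zero. We show that, after an arbitrarily small change of the norm, bounded parameters suffice for all weak* cluster points of their method to be zeroes. For the usual norms of $\ell_1$, $\ell_\infty$, $L^\infty$ and $BV$ this change cannot be omitted. We also answer in the negative their question whether consecutive dual iterates approach each other: in every nonsuperreflexive space this fails for some convex function and some summable errors. Finally, we propose a method with a different regularizing term whose whole sequence converges weakly* to a zero under the sharp condition $\sum\lambda_k^{-2}=\infty$. Its residuals tend to zero in norm when the parameters are bounded.

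**Key words:** Proximal point method, $\varepsilon$-duality mapping, weak* convergence, superreflexive space.

**AMS Subject classification:** 90C48; 47H05; 46B20.

## 1 Introduction

This paper deals with proximal point methods for finding zeroes of maximal monotone operators in duals of separable Banach spaces, such as $\ell_1$, $\ell_\infty$, $L^\infty(\Omega)$ and $BV(\Omega)$. Our concern is convergence with regularization parameters $\lambda_k$ that do not tend to zero.

In Hilbert spaces, Rockafellar [17] proved weak convergence of the iterates for bounded parameters, and Brézis and Lions [3] weakened this requirement to $\sum\lambda_k^{-2}=\infty$. Versions with Bregman distances in reflexive spaces were studied by Iusem and Gárciga Otero [10], Kamimura, Kohsaka and Takahashi [13], and Bùi and Combettes [4], among others. There, convergence of the whole sequence rests on additional hypotheses, typically weak sequential continuity of the duality mapping. In spaces of measures, Valkonen [18] obtained weak* convergence with a weak Hilbertian proximal term, for minimization problems that contain the norm as a penalty.

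The work closest to ours is that of Iusem and Resmerita [11]. Their Algorithm B generates primal iterates $x_k$ and dual iterates $\xi_k$, linked by the $\varepsilon$-duality mapping. Their Theorem 4.3 states that if $\lambda_k\to0$, then the weak* cluster points of $\{x_k\}$ are zeroes. They leave open whether
$$\lim_{k\to\infty}\|\xi_k-\xi_{k+1}\|=0, \tag{1}$$
which would allow bounded parameters. Their proof uses a demiclosedness property of the operator. This property is not automatic, and the theorem fails without it (see Section 2), so we state it as a hypothesis.

We prove three results. The first and third assume summable errors and an operator of class (NI) that has zeroes and is demiclosed at zero.

First, bounded parameters suffice for Algorithm B when the norm is weakly* uniformly rotund (Theorem 3.2). Every dual of a separable space has such a norm arbitrarily close to the given one. For the usual norms of the four spaces above, by contrast, $\lambda_k\to0$ is necessary (Proposition 3.3).

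Second, (1) cannot be the route to such a theorem. In every Banach space that is not superreflexive, (1) fails with $\lambda_k\equiv1$ for a suitable Lipschitz convex function and suitable summable errors. Even the distance from $0$ to the subdifferential at $x_k$ fails to tend to zero (Theorem 4.3). Consequently, some equivalent norm guarantees (1) exactly when the space is superreflexive.

Third, a change of the regularizing term gives weak* convergence of the whole sequence, in every dual of a separable space and with no renorming, under the condition of Brézis and Lions (Theorem 5.3). The residuals then tend to zero in norm for bounded parameters. For a weakly* lower semicontinuous convex function with minimizers, $\sum\lambda_k^{-1}=\infty$ is enough (Theorem 5.4). Both conditions are sharp. In comparison, Theorems 3.3 and 4.3 of [11] identify only cluster points.

Section 2 collects the background. Sections 3, 4 and 5 contain the three results, in this order.

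## 2 Preliminaries

Let $X$ be a real Banach space. For $x\in X$ and $\xi\in X^*$ put
$$\Delta(x,\xi)=\tfrac12\|x\|^2+\tfrac12\|\xi\|^2-\langle\xi,x\rangle\ \ge\ \tfrac12(\|x\|-\|\xi\|)^2. \tag{2}$$
The $\varepsilon$-duality mapping is $J_\varepsilon(x)=\{\xi:\Delta(x,\xi)\le\varepsilon\}$. It is the $\varepsilon$-subdifferential of $\frac12\|\cdot\|^2$. Expanding the definition gives
$$\Delta(z,\xi')+\Delta(x,\xi)+\langle\xi-\xi',x-z\rangle=\Delta(z,\xi)+\Delta(x,\xi'). \tag{3}$$

A maximal monotone operator $T:X\to\mathcal P(X^*)$, with graph $G(T)$, is of class (NI) if
$$\inf_{(y,\eta)\in G(T)}\langle \eta-x^*,y-x^{**}\rangle\le0\qquad\forall (x^{**},x^*)\in X^{**}\times X^*.$$

**Proposition 2.1.** *i) The subdifferential of a proper, convex, lower semicontinuous function is maximal monotone of class (NI).*

*ii) If $T$ is maximal monotone of class (NI), then $T+\lambda J_\varepsilon$ is onto for all $\lambda,\varepsilon>0$.*

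*iii) The sum of two maximal monotone operators of class (NI), one of which has domain $X$, is maximal monotone of class (NI).*

**Proof:** See [8] and [15] for (i) and (ii), and [15] and [19] for (iii). □

The next statement combines the transportation formula of [5] with the Brøndsted–Rockafellar property (see [14]).

**Proposition 2.2.** *Let $T$ be maximal monotone of class (NI), and let $(\bar x,\bar v)=\sum_it_i(x_i,v_i)$ be a convex combination of points of $G(T)$. For any $z\in X$, set $\kappa=\sum_it_i\langle v_i,x_i-z\rangle-\langle\bar v,\bar x-z\rangle$. Then for each $\varepsilon>0$ there is $(y,\eta)\in G(T)$ with*
$$\|y-\bar x\|^2+\|\eta-\bar v\|^2\le2(\kappa+\varepsilon).$$

**Proof:** Translates of $T$ are of class (NI). Hence Proposition 2.1(ii) gives $(y,\eta)\in G(T)$ with $\Delta(y-\bar x,\bar v-\eta)\le\varepsilon$. By monotonicity,
$$0\le\sum_it_i\langle v_i-\eta,x_i-y\rangle=\kappa-\langle\bar v-\eta,y-\bar x\rangle.$$
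The two inequalities give the result. □

For the rest of this section, $X=Z^*$ with $Z$ separable, and we regard $Z$ as a subspace of $X^*$. Fix a sequence $\{z_i\}_{i\ge1}$ dense in the unit ball of $Z$, and define
$$Qx=\sum_{i\ge1}2^{-i}\langle z_i,x\rangle z_i,\qquad |x|=\langle Qx,x\rangle^{1/2}.$$
Then $|\cdot|$ is an inner product norm that induces the weak* topology on bounded sets, and $\|Qx\|\le|x|\le\|x\|$.

A norm on $X$ is *weakly\* uniformly rotund* if, for bounded sequences, $2\|a_k\|^2+2\|b_k\|^2-\|a_k+b_k\|^2\to0$ implies that $a_k-b_k\to0$ weakly*. For each $\alpha>0$, the classical renorming (see [6, Chapter II])
$$\|x\|_\alpha=(\|x\|^2+\alpha|x|^2)^{1/2} \tag{4}$$
has this property, because the expression above is then at least $\alpha|a_k-b_k|^2$. It satisfies $\|x\|\le\|x\|_\alpha\le\sqrt{1+\alpha}\,\|x\|$.

We call $T$ *demiclosed at zero* if $0\in T(y)$ whenever $(y_k,\eta_k)\in G(T)$, $y_k\to y$ weakly* and $\|\eta_k\|\to0$. The subgradient inequality shows that $\partial f$ is demiclosed at zero when $f$ is proper, convex and weakly* lower semicontinuous.

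Proposition 2.2 of [11] asserts this property for all maximal monotone operators. That is correct in reflexive spaces, but not in general. On $\ell_1=c_0^*$, let $\mathbf 1=(1,1,\dots)$ and let $T$ be the derivative of $\frac12(\langle\mathbf 1,x\rangle-1)^2$. The unit vectors $e_k$ are zeroes of $T$, while their weak* limit $0$ is not. The pairs $(e_k,\mathbf 1)$ satisfy the recursion of Algorithm B below for any parameters. Thus demiclosedness at zero must also be assumed in [11, Theorem 4.3].

Our finite-dimensional examples use the following construction.

**Proposition 2.3.** *Let $E\subset X$ be a finite-dimensional subspace and $A:E\to E^*$ a monotone linear map. Define $T_A(x)=\{\eta\in X^*:\eta|_E=Ax\}$ for $x\in E$, and $T_A(x)=\emptyset$ otherwise. Then $T_A$ is maximal monotone, of class (NI), and demiclosed at zero.*

**Proof:** Monotonicity is clear. If $x^{**}\notin E$, some element of $E^\perp$ does not vanish at $x^{**}$. Adding multiples of it to $\eta$ shows that the infimum defining class (NI) is $-\infty$. If $x^{**}\in E$, the choice $y=x^{**}$ shows that the infimum is at most $0$. In particular, a pair monotonically related to $G(T_A)$ has its first component in $E$, so maximality follows from that of $A$. Demiclosedness holds because $E$ is finite-dimensional, hence weakly* closed. □

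## 3 The proximal point method with bounded regularization parameters

Let $T$ be maximal monotone of class (NI). The methods in this paper use positive sequences $\{\varepsilon_k\}$ and $\{\lambda_k\}$, subject to some of the following conditions.

H1) $\sum_k\varepsilon_k<\infty$.

H2) $\{\lambda_k\}$ is bounded.

H3) $\lambda_k\to0$.

H4) $\sum_k\lambda_k^{-2}=\infty$.

H5) $\sum_k\lambda_k^{-1}=\infty$.

The first three are labelled as in [11], and H3 $\Rightarrow$ H2 $\Rightarrow$ H4 $\Rightarrow$ H5. Algorithm B of [11] is the following.

**Initialization.** Choose $(x_0,\xi_0)\in G(J_{\varepsilon_0})$.

**Iterative step.** Choose $(x_{k+1},\xi_{k+1})\in G(J_{\varepsilon_{k+1}})$ such that
$$v_{k+1}:=\lambda_k(\xi_k-\xi_{k+1})\in T(x_{k+1}).$$

The iterates exist by Proposition 2.1(ii). Items (i) and (ii) below are essentially contained in [11].

**Proposition 3.1.** *Let $X$ be any Banach space and $z$ a zero of $T$. If H1 holds, then:*

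*i) $\{x_k\}$ and $\{\xi_k\}$ are bounded;*

*ii) the nonnegative sequences $\{\Delta(x_{k+1},\xi_k)\}$ and $\{\langle\xi_k-\xi_{k+1},x_{k+1}-z\rangle\}$ are summable;*

*iii) $2\|x_k\|^2+2\|x_{k+1}\|^2-\|x_k+x_{k+1}\|^2\to0$, and the same holds for $\{\xi_k\}$.*

**Proof:** By (3),
$$\Delta(z,\xi_{k+1})+\Delta(x_{k+1},\xi_k)+\langle\xi_k-\xi_{k+1},x_{k+1}-z\rangle\le\Delta(z,\xi_k)+\varepsilon_{k+1}.$$
The third term is nonnegative by monotonicity. Summation gives (ii) and boundedness of $\{\Delta(z,\xi_k)\}$, and then (2) gives (i). The expression in (iii) equals
$$4\Big[\Delta(x_k,\xi_k)+\Delta(x_{k+1},\xi_k)-2\Delta\big(\tfrac{x_k+x_{k+1}}2,\xi_k\big)\Big].$$
It therefore lies between $0$ and $4[\varepsilon_k+\Delta(x_{k+1},\xi_k)]$. In the same way, its dual counterpart lies between $0$ and $4[\Delta(x_{k+1},\xi_k)+\varepsilon_{k+1}]$. □

In place of (1), we use the fact that the residuals $v_k$ have small averages over long blocks of iterations.

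**Theorem 3.2.** *Let $X$ be the dual of a separable Banach space, equipped with an equivalent weakly\* uniformly rotund norm, for instance (4). Let $T$ be maximal monotone of class (NI) and have zeroes. Assume H1 and H2. Then every sequence $\{x_k\}$ generated by Algorithm B is bounded, and there are $(y_k,\eta_k)\in G(T)$ such that*
$$y_k-x_k\to0\ \text{ weakly*},\qquad\|\eta_k\|\to0.$$
*In particular, if $T$ is demiclosed at zero, all weak\* cluster points of $\{x_k\}$ are zeroes of $T$.*

**Proof:** By Proposition 3.1 and the assumption on the norm, $\{x_k\}$ is bounded and $|x_{k+1}-x_k|\to0$. Choose positive integers $N_k\to\infty$ such that
$$N_k\sup_{i\ge k}|x_{i+1}-x_i|\to0.$$
Let $I_k=\{k,\dots,k+N_k-1\}$ and $\Lambda_k=\sum_{i\in I_k}\lambda_i^{-1}$. By H2, $\Lambda_k\to\infty$.

Let $(\bar x_k,\bar v_k)$ be the average of the pairs $(x_{i+1},v_{i+1})$, $i\in I_k$, with weights $(\lambda_i\Lambda_k)^{-1}$. Then $\{\bar x_k\}$ is bounded, $|\bar x_k-x_k|\to0$, and
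$$\|\bar v_k\|=\Lambda_k^{-1}\|\xi_k-\xi_{k+N_k}\|\to0.$$
For a zero $z$, the number $\kappa$ of Proposition 2.2 is
$$\kappa_k=\Lambda_k^{-1}\sum_{i\in I_k}\langle\xi_i-\xi_{i+1},x_{i+1}-z\rangle-\langle\bar v_k,\bar x_k-z\rangle.$$
It tends to $0$ by Proposition 3.1(ii). Proposition 2.2 with $\varepsilon=1/(k+1)$ now gives $(y_k,\eta_k)\in G(T)$ with $\|y_k-\bar x_k\|\to0$ and $\|\eta_k-\bar v_k\|\to0$. These pairs have the required properties. The last assertion follows because the weak* topology is metrizable on bounded sets. □

Some condition on the norm is needed. The next proposition applies to $\ell_1$, $\ell_\infty$ and $L^\infty(\Omega)$, where $\Omega\subset\mathbb R^d$ is open and nonempty. It also applies to $BV(\Omega)$ with the norm $\|u\|_{L^1}+|Du|(\Omega)$, in which three smooth functions with disjoint compact supports span $\ell_1^3$.

**Proposition 3.3.** *Let $X$ be the dual of a separable Banach space and contain an isometric copy of $\ell_1^3$. For every positive sequence $\{\lambda_k\}$ that violates H3, and every $\{\varepsilon_k\}$, there is a maximal monotone $T$ of class (NI), demiclosed at zero and having zeroes, for which Algorithm B can generate a sequence with a norm cluster point that is not a zero.*

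**Proof:** Let $E=\ell_1^3\subset X$ and $0<c<\limsup_k\lambda_k$. Take $T=T_A$, where $A$ is the skew map
$$A(a_1,a_2,a_3)=c\,(-a_3,\ a_3,\ a_1-a_2).$$
Then $Ae_1=(0,0,c)=-Ae_2$, so $z=(e_1+e_2)/2$ is a zero. For $s\in[-1,1]$, let $\xi(s)\in X^*$ be a norm-one extension of $(1,1,s)\in E^*$. It belongs to $J_0(e_1)\cap J_0(e_2)\cap J_0(z)$.

Put $x_0=z$, $s_0=0$, $\xi_k=\xi(s_k)$, and
$$(x_{k+1},s_{k+1})=\begin{cases}(z,\ s_k)&\text{if }\lambda_k<c,\\ (e_1,\ s_k-c/\lambda_k)&\text{if }\lambda_k\ge c,\ s_k\ge0,\\ (e_2,\ s_k+c/\lambda_k)&\text{if }\lambda_k\ge c,\ s_k<0.\end{cases}$$
Then $s_k\in[-1,1]$ and $\lambda_k(\xi_k-\xi_{k+1})|_E=Ax_{k+1}$. One of $e_1,e_2$ occurs infinitely often, and neither is a zero. □

## 4 The proximal point method in nonsuperreflexive spaces

In this section we disprove (1). Let $X$ be a Banach space that is not superreflexive. Let $Z\subset X^*$ be a subspace such that $\|x\|=\sup\{\langle\zeta,x\rangle:\zeta\in Z,\ \|\zeta\|\le1\}$ for all $x$. The cases of interest are $Z=X^*$ and, when $X$ is a dual space, its predual. A subspace of $X$ is *admissible* if it is the intersection of the kernels of finitely many elements of $Z$.

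We shall move the iterates slowly along a succession of plane arcs, an idea that goes back to the Hilbert space examples of Baillon [1] and Hundal [9]. Each arc ends at a point with many well separated, almost norming functionals, where the dual iterate can jump. These points come from a theorem of James.

**Proposition 4.1.** *Let $Y$ be admissible, $\delta\in(0,1)$ and $L\in\mathbb N$. There exist a unit vector $e'\in Y$, vectors $u_1,\dots,u_L$ in the unit ball of $Y$, and $\zeta_1,\dots,\zeta_L\in Z$ such that*
$$\|\zeta_i\|\le1+\delta,\qquad\langle\zeta_i,e'\rangle=1,\qquad\langle\zeta_i-\zeta_l,u_i\rangle\ge1-\delta\quad(i<l).$$

**Proof:** Since $Y$ has finite codimension, it is not superreflexive. Fix $\theta\in((1+\delta)^{-1},1)$. By James's theorem [12], there are $u_1,\dots,u_L$ and $u_1^*,\dots,u_L^*$ in the unit balls of $Y$ and $Y^*$ such that $\langle u_i^*,u_j\rangle$ equals $\theta$ for $i\le j$ and $0$ for $i>j$. Note that $\|u_L\|\ge\theta$.

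Let $U$ be the span of the $u_j$. By separation, the restrictions to $U$ of the unit ball of $Z$ form a dense convex subset of the unit ball of $U^*$. Since $U$ is finite-dimensional, this subset contains the open unit ball. Hence there are $\zeta_i\in Z$ with $\|\zeta_i\|\le1+\delta$ that agree with $\theta^{-1}\|u_L\|u_i^*$ on $U$. Take $e'=u_L/\|u_L\|$. □

Given a continuous convex $F:X\to\mathbb R$, a *step for $F$ from $\xi$* is a pair $(x,\xi')$ with $\xi-\xi'\in\partial F(x)$. Its *gap* is $\Delta(x,\xi')$. If $F(0)=0$, then (3) with $z=0$ yields
$$\tfrac12\|\xi'\|^2+F(x)\le\tfrac12\|\xi\|^2+\Delta(x,\xi'). \tag{5}$$
We write $d(\cdot,C)$ for the distance to a set $C$. It is essential that the number of steps in the next proposition is bounded in terms of $c$ and $\delta$ alone.

**Proposition 4.2.** *Let $c,\delta\in(0,1]$, $\sigma=\delta^2/50$ and $K(c,\delta)=\lceil4/(c\sigma)\rceil$. Let $S\ni0$ be a convex cone and $Y$ a subspace such that $\|s\|\le(1+\sigma)\|s+y\|$ for all $s\in S$, $y\in Y$. Let $F$ be a continuous convex function that vanishes on $C=S+Y$ and satisfies $F\ge c\,d(\cdot,C)$.*

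*From any $\xi\in Y^\perp$ with $\|\xi\|\le2$, one can make at most $K(c,\delta)$ consecutive steps for $F$, of total gap at most $\delta$, whose last dual iterate $\xi'$ satisfies*
$$\xi'\in Y^\perp,\qquad\xi'\ge\xi\ \text{ on }S,\qquad\|\xi'\|\le m+\delta,$$
*where $m=\sup\{\langle\xi',s\rangle:s\in S,\ \|s\|\le1\}$.*

**Proof:** Put $K=K(c,\delta)$. By Proposition 2.1 we can make $K$ steps, each of gap at most $\sigma/K$. By (5) and (2), all these primal and dual iterates have norm at most $3$, and the values of $F$ at the primal ones add up to at most $3$. Stop at a step $(x,\xi')$ with $d(x,C)\le3/(cK)<\sigma$.

If $v\in\partial F(y)$ and $u\in C$, then $\langle v,tu-y\rangle\le0$ for all $t>0$, so $\langle v,u\rangle\le0$. Hence $\xi'\in Y^\perp$ and $\xi'\ge\xi$ on $S$.

Choose $s\in S$ and $y\in Y$ with $\|x-s-y\|<\sigma$. Then $\|s\|\le(1+\sigma)(\|x\|+\sigma)\le\|x\|+5\sigma$. Since $m\le3$, we get $\langle\xi',x\rangle\le m\|x\|+18\sigma$. Therefore
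$$\tfrac12\|\xi'\|^2\le\langle\xi',x\rangle-\tfrac12\|x\|^2+\sigma\le\tfrac12m^2+19\sigma\le\tfrac12(m+\delta)^2.\qquad\square$$

**Theorem 4.3.** *Let $X$ be a Banach space that is not superreflexive. There exist a Lipschitz convex function $f\ge0$ with $f(0)=0$, a sequence $\{\varepsilon_k\}$ satisfying H1, and a sequence generated by Algorithm B for $T=\partial f$ and $\lambda_k\equiv1$, such that*
$$d(0,\partial f(x_k))\ge\tfrac14\quad\text{for infinitely many }k.$$
*In particular, (1) fails. If $X$ is a dual space, $f$ can be taken weakly\* lower semicontinuous.*

**Proof:** We first construct consecutive steps $(x_k,\xi_k)$ for a function $F=P+W$ that is enlarged from time to time. Here $P$ is a finite positive combination of distances to convex cones, and $W$ is the maximum of $0$ and finitely many affine functions. At the end we correct the dual iterates so that all steps refer to a single function.

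The construction runs in stages. Each stage starts with a unit vector $e$, an admissible subspace $Y$, and a last dual iterate $\xi$ such that
$$F=0\ \text{ on }\mathbb R_+e+Y,\qquad\xi\in Y^\perp,\qquad a:=\langle\xi,e\rangle\ge\tfrac12. \tag{6}$$
Initially $P=W=0$, $x_0=e$ is any unit vector, $\xi_0\in Z$ satisfies $\|\xi_0\|\le1$ and $\langle\xi_0,e\rangle\ge3/4$, and $Y=\ker\xi_0$.

Stage $n\ge1$ uses the integer $N=2^nN_0$. We shall see that it adds $O(1/N)$ to the total gap and lowers $a$ by at most $O(1/N)$, with absolute implied constants. Fix $N_0\ge24$ so large that, inductively, the total gap of the steps never exceeds $1$ and the total decrease of $a$ never exceeds $1/4$. By (5) and (2), the iterates already constructed then always satisfy
$$\|\xi_k\|\le2,\qquad\|x_k\|\le4.$$
Parts (a) to (d) describe one stage.

*(a) Choice of the data.* Let $k_0\ge1$ bound the number of steps made so far. For $j=0,\dots,N$ define
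$$c_j=(Nk_j)^{-2},\qquad\delta_j=c_j/N,\qquad k_{j+1}=k_j+K(c_j,\delta_j).$$
Put $M=\lceil6/c_N\rceil$. Choose $L$ such that, among any $L$ points of $[-8,8]^{k_{N+1}}$, two differ by at most $1/(2N^2)$ in every coordinate.

Now apply Proposition 4.1 to $Y$, $\delta_N$ and $L$, obtaining $e'$, $u_i$ and $\zeta_i$. Choose an admissible $Y'\subset Y\cap\bigcap_i\ker\zeta_i$ such that
$$\|s\|\le(1+\delta_N^2/50)\|s+y\|\qquad\forall s\in\operatorname{span}\{e,e'\},\ y\in Y'.$$
For this it suffices to intersect also with the kernels of finitely many elements of the unit ball of $Z$ that norm this plane with the required accuracy.

Let $q(t)=(1-t)e+te'$, $g(t)=\|q(t)\|$ and $t_j=j/N$. The function $g$ is convex and $2$-Lipschitz on $\mathbb R$. Since $\langle\xi,e'\rangle=0$, (6) gives
$$g(t)\ge\max\{(1-t)/4,\ 2t-1\}\ge1/9\qquad(0\le t\le1).$$
Define the convex cones
$$S_j=\{\alpha q(t):\alpha\ge0,\ t_j\le t\le1\},\qquad C_j=S_j+Y'.$$
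They satisfy $\mathbb R_+e+Y\supset C_0\supset\dots\supset C_N=\mathbb R_+e'+Y'$.

*(b) Moving from $e$ to $e'$.* For $j=0,\dots,N$ in turn, add $c_jd(\cdot,C_j)$ to $P$, and make the steps given by Proposition 4.2 for $c_j$, $\delta_j$, $S_j$ and $Y'$. Denote the resulting last dual iterate by $\xi^j$ and the corresponding supremum by $m_j$. The total gap is at most $\sum_j\delta_j=O(1/N)$. Moreover $m_0\ge a$, $0\le m_j\le2$ and $\|\xi^j\|\le m_j+\delta_j$.

Let $d_j=g'_+(t_{j+1})-g'_+(t_{j-1})\ge0$. We claim that
$$m_{j+1}\ge m_j-9(2d_j/N+3\delta_j)\qquad(0\le j<N). \tag{7}$$
We may assume $m_j>0$, so that $\langle\xi^j,q(t)\rangle=m_jg(t)$ for some $t\in[t_j,1]$. Recall that $\xi^{j+1}\ge\xi^j$ on $S_{j+1}$. If $t\ge t_{j+1}$, this gives $m_{j+1}\ge m_j$. Otherwise put $t'=2t-t_{j+1}\in[t_{j-1},t]$. Since $g(t')\le3$,
$$\begin{aligned}\langle\xi^j,q(t_{j+1})\rangle&=2\langle\xi^j,q(t)\rangle-\langle\xi^j,q(t')\rangle\ge2m_jg(t)-(m_j+\delta_j)g(t')\\&\ge m_jg(t_{j+1})-m_j\big[g(t_{j+1})-2g(t)+g(t')\big]-3\delta_j.\end{aligned}$$
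By convexity the bracket is at most $d_j/N$. Division by $g(t_{j+1})\ge1/9$ proves (7).

The sum $\sum_jd_j$ telescopes and is at most $8$. Hence $\mu:=m_N\ge a-O(1/N)$. Since $S_N=\mathbb R_+e'$, we have
$$\tfrac12\le\mu=\langle\xi^N,e'\rangle\le2,\qquad\|\xi^N\|\le\mu+\delta_N.$$

*(c) Moving the dual iterate.* At most $k_{N+1}$ steps have been made. By the choice of $L$, there are $i<l$ such that $w=\mu(\zeta_i-\zeta_l)$ satisfies
$$\langle w,x_k\rangle\le N^{-2} \tag{8}$$
for all these steps. Note that $\|w\|\le8$, and that $w$ vanishes at $e'$ and on $Y'$.

Put $v=(\xi^N-\mu\zeta_i)/M$. Then $\|v\|\le6/M\le c_N$, and $v$ vanishes on $C_N$. Thus $v\le c_Nd(\cdot,C_N)\le F$, with equality at $\mu e'$, so $v\in\partial F(\mu e')$. Make $M$ steps with primal iterate $\mu e'$, subtracting $v$ from the dual iterate each time. The last dual iterate is $\mu\zeta_i$.

Each of these dual iterates takes the value $\mu$ at $e'$ and has norm at most $\mu+2\delta_N$. The total gap is therefore $O(M\delta_N)=O(1/N)$. Inequality (8) holds for these steps too.

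*(d) The jump.* Replace $W$ by $\max\{W,\langle w,\cdot\rangle-N^{-2}\}$. By (8), this does not change $W$ at the primal iterate of any earlier step. Let $x=\mu e'+u_i/N\in Y$. The old $W$ vanishes at $x$, whereas
$$\langle w,x\rangle-N^{-2}\ge\frac{1-\delta_N}{2N}-\frac1{N^2}\ge\frac1{3N}. \tag{9}$$
Hence $w\in\partial W(x)$.

The terms of $P$ from earlier stages attain their minimum at $x$. The subgradients of $d(\cdot,C_j)$ have norm at most $1$ and vanish on $Y'$. So there is $s\in\partial P(x)\cap (Y')^\perp$ with $\|s\|\le\sum_jc_j\le2/N$.

Make the step $(x,\mu\zeta_l-s)$, which subtracts $w+s\in\partial F(x)$ from the dual iterate. This pair is within $O(1/N)$ of $(\mu e',\mu\zeta_l)$, whose gap is $O(\delta_N)$, so its gap is $O(1/N)$. The new dual iterate vanishes on $Y'$ and takes a value at least $\mu-2/N$ at $e'$. The new $F$ vanishes on $\mathbb R_+e'+Y'$. Thus (6) holds for $e'$ and $Y'$, and the stage is complete.

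*(e) Passing to a single function.* Let $P_\infty$ and $W_\infty$ be the increasing limits of $P$ and $W$, and put $f=P_\infty+W_\infty$. The weights $c_j$ of all stages add up to at most $2/N_0\le1/12$. Hence $P_\infty$ is $\frac1{12}$-Lipschitz. The function $W_\infty$ is $8$-Lipschitz, and $f\ge0=f(0)$. Each distance function and each affine function used is a continuous function of finitely many elements of $Z$. Therefore $f$ is lower semicontinuous for the topology $\sigma(X,Z)$.

Let $P_k+W_k$ be the function used at step $k$. We have $W_\infty\ge W_k$, with equality at $x_k$ by (8). Hence $\xi_{k-1}-\xi_k\in\partial(P_k+W_\infty)(x_k)$. Choose $b_k\in\partial(P_\infty-P_k)(x_k)$. Its norm is at most the sum of the weights missing from $P_k$. A weight $c_j$ can be missing only for $k\le k_j$, so
$$\sum_{k\ge1}k\|b_k\|\le\sum_{\text{stages}}\ \sum_{j=0}^Nc_jk_j^2=\sum_{\text{stages}}\frac{N+1}{N^2}<\infty.$$
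Put $\tilde\xi_k=\xi_k+\sum_{i>k}b_i$. Then $\tilde\xi_{k-1}-\tilde\xi_k\in\partial f(x_k)$ and $\sum_k\|\tilde\xi_k-\xi_k\|<\infty$. Since $\Delta$ is Lipschitz on bounded sets, the numbers $\varepsilon_k=\Delta(x_k,\tilde\xi_k)+2^{-k}$ satisfy H1. With these errors, $\{(x_k,\tilde\xi_k)\}$ is generated by Algorithm B.

Finally, let $x$ be the primal iterate of a jump and $x'=\mu e'$ its predecessor. Then $\|x-x'\|\le1/N$ and $W_\infty(x')=0$. By (9), every $\eta\in\partial f(x)$ satisfies
$$\frac{\|\eta\|}N\ge f(x)-f(x')\ge\frac1{3N}-\frac1{12N}=\frac1{4N}.\qquad\square$$

**Corollary 4.4.** *A Banach space is superreflexive if and only if it has an equivalent norm for which (1) holds whenever Algorithm B is applied, under H1 and H2, to a maximal monotone operator of class (NI) that has zeroes.*

**Proof:** If the space is not superreflexive, Theorem 4.3 applies to each equivalent norm. If it is superreflexive, Enflo's theorem [7] (see also [6, Chapter IV]) provides an equivalent norm whose dual norm is uniformly convex. Then (1) follows from Proposition 3.1(i) and (iii). □

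## 5 A proximal point method with convergence of the whole sequence

In this section $X$ is the dual of a separable Banach space, with its given norm, and $T$ is maximal monotone of class (NI). For $r\ge0$ let
$$\varphi_r(x)=\tfrac12(\|x\|-r)_+^2,\qquad\text{so that}\qquad\varphi_r^*(p)=r\|p\|+\tfrac12\|p\|^2.$$
Recall that $p\in\partial_\varepsilon\varphi_r(x)$ means $\varphi_r(x)+\varphi_r^*(p)-\langle p,x\rangle\le\varepsilon$. At iteration $k$ we regularize with $\lambda_kg_k$, where
$$g_k(x)=\tfrac12|x-x_k|^2+\varphi_{r_k}(x).$$
The first term is of the kind used in [18]. It makes the subproblem strongly monotone with respect to $|\cdot|$, though in general not with respect to $\|\cdot\|$. The second term gives the quadratic growth in $\|\cdot\|$ that the subproblems of [11] have. A quadratic penalty beyond a fixed threshold appears in the conditional gradient method of [2]. Here the threshold is a variable of the method, so neither coercivity of $T$ nor a bound on its zeroes is needed.

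We call the following method Algorithm C.

**Initialization.** Choose $x_0\in X$ and $r_0\ge\|x_0\|$.

**Iterative step.** Choose $x_{k+1}\in X$ and $p_{k+1}\in\partial_{\varepsilon_{k+1}}\varphi_{r_k}(x_{k+1})$ such that
$$v_{k+1}:=-\lambda_k\big[Q(x_{k+1}-x_k)+p_{k+1}\big]\in T(x_{k+1}). \tag{10}$$
Set $r_{k+1}=r_k+\|p_{k+1}\|$.

**Proposition 5.1.** *Algorithm C is well defined.*

**Proof:** By Proposition 2.1, $T+\lambda_k\partial g_k+\tau J_1$ is onto for each $\tau\in(0,1]$. So there are $x$, $v\in T(x)$, $p\in\partial\varphi_{r_k}(x)$ and $j\in J_1(x)$ with
$$v+\lambda_k[Q(x-x_k)+p]+\tau j=0.$$
Fix $(y,\eta)\in G(T)$ and evaluate this equation at $x-y$. Monotonicity and the subgradient inequalities give
$$\lambda_kg_k(x)\le\lambda_kg_k(y)+\|\eta\|\,\|x-y\|+\tfrac12\|y\|^2+1.$$
Since $g_k$ grows quadratically, $x$ is bounded independently of $\tau$, and hence so are $p$ and $j$. The function $\varphi_{r_k}^*$ is Lipschitz on bounded sets. Thus $p+\tau j/\lambda_k\in\partial_{\varepsilon_{k+1}}\varphi_{r_k}(x)$ for small $\tau$. Take this element as $p_{k+1}$, and take $x_{k+1}=x$. □

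The analysis rests on the quantity
$$V_k(z,\rho)=\tfrac12|x_k-z|^2+\tfrac12(r_k-\rho)^2.$$

**Proposition 5.2.** *The iterates of Algorithm C have the following properties.*

*i) $\|x_k\|\le r_k+\sqrt{2\varepsilon_k}$.*

*ii) For all $z\in X$ and $\rho\ge\|z\|$,*
$$V_{k+1}(z,\rho)+\frac{\|v_{k+1}\|^2}{6\lambda_k^2}+\frac{\langle v_{k+1},x_{k+1}-z\rangle}{\lambda_k}\le V_k(z,\rho)+2\varepsilon_{k+1}. \tag{11}$$

*iii) If H1 holds and $T$ has zeroes, then $\{r_k\}$ has a finite limit $\bar r$, and $\limsup_k\|x_k\|\le\bar r$.*

**Proof:** Write $t=(\|x_{k+1}\|-r_k)_+$, $s=\|p_{k+1}\|$, $d=|x_{k+1}-x_k|$ and $\varepsilon=\varepsilon_{k+1}$. The choice of $p_{k+1}$ gives
$$\tfrac12t^2+r_ks+\tfrac12s^2-\varepsilon\le\langle p_{k+1},x_{k+1}\rangle\le s(r_k+t). \tag{12}$$

i) By (12), $(t-s)^2\le2\varepsilon$. Hence $\|x_{k+1}\|\le r_k+t\le r_{k+1}+\sqrt{2\varepsilon}$.

ii) From (12) and $\langle p_{k+1},z\rangle\le s\rho$ we get
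$$\langle p_{k+1},x_{k+1}-z\rangle\ge\tfrac12t^2+\tfrac12(r_{k+1}-\rho)^2-\tfrac12(r_k-\rho)^2-\varepsilon.$$
We also have
$$\langle Q(x_{k+1}-x_k),x_{k+1}-z\rangle=\tfrac12d^2+\tfrac12|x_{k+1}-z|^2-\tfrac12|x_k-z|^2.$$
Adding these relations and using (10) gives
$$V_{k+1}(z,\rho)+\tfrac12(d^2+t^2)+\lambda_k^{-1}\langle v_{k+1},x_{k+1}-z\rangle\le V_k(z,\rho)+\varepsilon.$$
Now (11) follows from
$$\lambda_k^{-2}\|v_{k+1}\|^2\le(d+s)^2\le(d+t+\sqrt{2\varepsilon})^2\le3(d^2+t^2+2\varepsilon).$$

iii) If $z$ is a zero, the third term in (11) is nonnegative, so $\{V_k(z,\|z\|)\}$ is bounded. Thus the nondecreasing sequence $\{r_k\}$ is bounded, and (i) completes the proof. □

**Theorem 5.3.** *Let $X$ be the dual of a separable Banach space, and $T$ a maximal monotone operator of class (NI) with a zero $z$. Assume H1 and H4. Then every sequence generated by Algorithm C has the following properties.*

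*i) The residuals $v_k\in T(x_k)$ satisfy*
$$\sum_{k\ge0}\frac{\|v_{k+1}\|^2}{\lambda_k^2}\le B:=3|x_0-z|^2+3(r_0-\|z\|)^2+12\sum_{k\ge1}\varepsilon_k.$$
*Hence $\min_{k<n}\|v_{k+1}\|^2\le B/\sum_{k<n}\lambda_k^{-2}$, and $\|v_k\|\to0$ if H2 holds.*

*ii) The whole sequence $\{x_k\}$ converges weakly\*.*

*iii) If $T$ is demiclosed at zero, the limit is a zero of $T$.*

**Proof:** Item (i) follows by summing (11) with $\rho=\|z\|$.

By (i) and H4, $\liminf_k\|v_k\|=0$. Since $\{x_k\}$ is bounded, there is a subsequence such that $\|v_{k_n}\|\to0$ and $x_{k_n}\to\bar x$ weakly*.

Fix $k$, and apply (11) at the point $x_{k_n}$ with $\rho_n=\max\{\bar r,\|x_{k_n}\|\}$. As $n\to\infty$, we have $|x_{k_n}-\bar x|\to0$, and $\rho_n\to\bar r$ by Proposition 5.2(iii). By monotonicity,
$$\langle v_{k+1},x_{k+1}-x_{k_n}\rangle\ge\langle v_{k_n},x_{k+1}-x_{k_n}\rangle\to0.$$
Passing to the limit in (11) gives
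$$V_{k+1}(\bar x,\bar r)\le V_k(\bar x,\bar r)+2\varepsilon_{k+1}\qquad\text{for all }k. \tag{13}$$
Therefore
$$\limsup_kV_k(\bar x,\bar r)\le V_{k_n}(\bar x,\bar r)+2\sum_{i>k_n}\varepsilon_i,$$
and the right-hand side tends to $0$ as $n\to\infty$. Thus $|x_k-\bar x|\to0$, which proves (ii) because $\{x_k\}$ is bounded. Item (iii) follows by applying demiclosedness to $(x_{k_n},v_{k_n})$. □

For convex optimization, the condition on the parameters can be weakened further.

**Theorem 5.4.** *Let $X$ be the dual of a separable Banach space, and $f$ a proper, convex, weakly\* lower semicontinuous function that has minimizers. Assume H1 and H5. Then every sequence $\{x_k\}$ generated by Algorithm C for $T=\partial f$ converges weakly\* to a minimizer of $f$, and*
$$\sum_k\lambda_k^{-1}\big(f(x_{k+1})-\min f\big)<\infty.$$

**Proof:** For a minimizer $z$ we have $\langle v_{k+1},x_{k+1}-z\rangle\ge f(x_{k+1})-\min f$. Summing (11) shows that the series converges. By H5, some subsequence of $\{x_k\}$ is minimizing, and we may assume that it converges weakly* to a point $\bar x$. By weak* lower semicontinuity of $f$ and of the norm, $\bar x$ is a minimizer and $\|\bar x\|\le\bar r$. Hence (11) gives (13), and we conclude as in Theorem 5.3. □

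Neither H4 nor H5 can be weakened in any $X$ of dimension at least two, as the familiar Euclidean examples show. Take a plane $E\subset X$, and identify it with $E^*$ through the inner product of $|\cdot|$. Apply Algorithm C to the operator $T_A$ of Proposition 2.3, with $0\ne x_0\in E$ and $r_0\ge\max\{\|x\|:x\in E,\ |x|\le|x_0|\}$. Then $p_{k+1}=0$ and $x_{k+1}=(I+\lambda_k^{-1}A)^{-1}x_k$ are valid choices.

If $A$ is the rotation by a right angle, then $|x_k|^2=(1+\lambda_k^{-2})|x_{k+1}|^2$. So $\{x_k\}$ converges to the unique zero only if H4 holds. If $A=I$, then $T_A$ is the subdifferential of the function equal to $\frac12|\cdot|^2$ on $E$ and $+\infty$ elsewhere, and $|x_k|=(1+\lambda_k^{-1})|x_{k+1}|$. So convergence to the minimizer requires H5. The conditions on the parameters are thus the same as for the exact proximal point method in Hilbert spaces [3], [16].
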